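# Minimax exponents for detecting confounding bias with an auxiliary variable in time series data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Fang, Lin, and Tang (2024) test the conditional independence assumption of time series policy evaluation by asking whether an auxiliary variable predicts the policy. We determine, up to logarithmic factors, the smallest confounding bias that any test can detect uniformly with such a variable. We work at a fixed horizon, with bounded and geometrically mixing data, overlap, and a relevant auxiliary variable whose conditional mean is affine in each potential outcome. Moments of the policy and the auxiliary variable have Hölder smoothness $r$ in $q$ controls, and moments involving the outcome have smoothness $s\le r$. Either the propensity score is parametric or $r\ge q/2$. Tests that ignore the outcome, including those of Cai et al., can reach the parametric exponent $1/2$ if and only if $s\ge q/4$. General tests can reach it if and only if $r+s\ge q/2$ and $32rs\ge q^2$. The exact minimax exponent has four regimes, and ignoring the outcome costs a power of the sample size exactly when $s<\min(r,q/4)$.

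**KEYWORDS** auxiliary variable, causal inference, minimax lower bound, moment test, policy evaluation

## 1 | INTRODUCTION

Inverse probability weighting (IPW) identifies dynamic policy effects under conditional independence (CI) of the policy and the potential outcomes; see Angrist, Jordà, and Kuersteiner (2018). CI becomes testable when some auxiliary variable is unrelated to the policy given a potential outcome and the controls. Breunig (2019) and Fang, Tang, Cai, and Lin (2020) developed such tests for independent data, and Cai et al. (2024) developed them for time series. The statistics of Cai et al. are computed from the policy, the controls, and the auxiliary variable. We call any test based on these variables alone *outcome-blind*.

The purpose of such a test is to warn of bias in the IPW estimate. We therefore ask how small a bias can be detected from $N$ observations, and how much is lost by ignoring the outcome.

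We answer both questions up to logarithmic factors in the model of Section 2.1. The horizon is fixed, the data are bounded and geometrically mixing, and overlap holds. The auxiliary variable is relevant, with conditional mean affine in each potential outcome. There are $q$ controls, and the policy side and the outcome side of the model have smoothness $r$ and $s\le r$. The propensity score is parametric, or else $r\ge q/2$. The best outcome-blind tests detect a bias of order $N^{-1/2}+N^{-2(r+s)/(4r+q)}$. The best tests overall improve on this by a power of $N$ exactly when $s<\min(r,q/4)$. They reach the exponent $1/2$ exactly when
$$r+s\ge q/2\qquad\text{and}\qquad 32\,rs\ge q^2 .$$
The lower bounds hold already for independent data, binary outcomes, and a known propensity score and control density. The upper bound is attained by a test that needs only a range containing $r$ and $s$.

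Several earlier results are close to ours. The outcome-blind rate has the form found by Tang and Yang (2023) for two-sample testing under adversarial losses, and it rests on the methods in Ingster and Suslina (2003). It serves here as a benchmark. Bicalho, Bouyamourn, and Dunning (2022) proposed using outcomes to weight balance tests. Gerber, Jiang, Polyanskiy, and Sun (2023) bounded the sample complexity of a related mixture problem without controls, and Bücker (2026) studied auxiliary variables of vanishing relevance. The condition $r+s\ge q/2$, and one of our four exponents, are familiar from the theory of bilinear functionals of Robins, Li, Tchetgen, and van der Vaart (2008) and Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009).

Our main finding is that the bilinear theory gives an incomplete answer. Bias can be hidden in a three-way interaction among the imbalance of the auxiliary variable and two outcome regressions, oscillating on two different scales. This produces the product condition and two further exponents, which to our knowledge are new. The matching upper bound shows that interactions of higher order hide nothing more. It combines weights learned on separate subsamples, as in Scheidegger, Hörrmann, and Bühlmann (2022) and Lundborg, Kim, Shah, and Samworth (2024), with a multiresolution expansion in the spirit of Kerkyacharian and Picard (1996).

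Section 2 gives the framework, the tests, and the theorems. Section 3 presents the designs behind the lower bounds and an example in which conditioning on the propensity score hides a fixed bias. Section 4 concludes. Proofs are in the Appendix.

## 2 | TESTING PROCEDURES

### 2.1 | Framework

Fix a horizon $\nu\ge1$ and an integer $J\ge1$. Let $B_t\in\{0,\dots,J\}$ be the policy, $M_t\in[0,1]^q$ the controls, and $A_t\in[-1,1]$ the auxiliary variable. Let $Y_t(j)\in[-1,1]$ be the outcome that would be recorded at date $t+\nu$ if $B_t=j$, and put $Y_t=Y_t(B_t)$. We observe $O_t=(M_t,A_t,B_t,Y_t)$ for $1\le t\le N$. All variables are jointly strictly stationary, and we drop $t$ when possible. The assumption to be tested is the following.

**Assumption 1.** $Y(j)\perp\!\!\!\perp B\mid M$ for every $j$.

The other assumptions are maintained. Fix constants $0<c_0\le 1/(J+7)$ and $C_0\ge2$.

**Assumption 2.** For every $j$:

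(i) $A\perp\!\!\!\perp B\mid (Y(j),M)$;

(ii) $E[A\mid Y(j),M]=\alpha_j(M)+\rho_j(M)Y(j)$ for some unknown functions $\alpha_j,\rho_j$;

(iii) $|\mathrm{Cov}(A,Y\mid B=j,M)|\ge c_0$.

Part (i) is the exclusion restriction of Cai et al., imposed at the chosen horizon only. Part (ii) is automatic for binary outcomes. Part (iii) says that the auxiliary variable is strong, so our lower bounds are not caused by weak relevance.

**Assumption 3.** The process $\{O_t\}$ is absolutely regular, with coefficient at most $C_0e^{-c_0 i}$ at lag $i$.

Let $f$ be the density of $M$ and $p_j(x)=P(B=j\mid M=x)$. For a function $Z$ of $(A,Y)$, put
$$g_j^Z(x)=f(x)\,E[\mathbf 1\{B=j\}Z\mid M=x].$$
Let $\mathcal C^a(C)$ be the Hölder ball of order $a$ on $[0,1]^q$. Its members have derivatives up to order $\lceil a\rceil-1$ bounded by $C$, and those of top order are Hölder with exponent $a+1-\lceil a\rceil$ and constant $C$.

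**Assumption 4.** We have $0<s\le r$ and $f\ge c_0$. For every $j$, $p_j\ge c_0$,
$$g_j^1,\ g_j^A\in\mathcal C^r(C_0),\qquad g_j^Y,\ g_j^{AY},\ g_j^{Y^2}\in\mathcal C^s(C_0).$$

**Assumption 5.** One of the following holds, and it is known which.

(a) $r\ge q/2$.

(b) $(p_0,\dots,p_J)$ lies in a given family that contains $p_j\equiv1/(J+1)$. From $n$ independent copies of $(B,M)$, it can be estimated with sup-norm error $O_p(n^{-1/2})$, uniformly over the model.

The ordering $s\le r$ reflects the usual reason for weighting by the propensity score: the policy rule is simpler than the outcome process. Cases (a) and (b) correspond to the nonparametric and parametric first stages of Cai et al.

Let $\mathcal P$ be the set of laws satisfying Assumptions 2–5. The asymptotic bias of the IPW estimator of $E[Y(1)-Y(0)]$ is
$$\beta=\beta_1-\beta_0,\qquad \beta_j=E\left[\frac{\mathbf 1\{B=j\}Y}{p_j(M)}\right]-E[Y(j)].$$
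Within $\mathcal P$, we test
$$\mathcal H_0:\text{Assumption 1 holds}\qquad\text{versus}\qquad\mathcal H_1(\delta):|\beta|\ge\delta .$$
The risk of a test $\psi$ is $\mathcal R_N(\psi,\delta)=\sup_{\mathcal H_0}E\psi+\sup_{\mathcal H_1(\delta)}E(1-\psi)$.

Define the imbalance $D_j(x)=f(x)\,\mathrm{Cov}(\mathbf 1\{B=j\},A\mid M=x)$. Also define
$$\mathbf g_j=(f,g_j^1,g_j^A,g_j^Y,g_j^{AY},g_j^{Y^2}),\qquad G(z)=\frac{z_1(z_2z_6-z_4^2)}{z_2(z_2z_5-z_3z_4)}.$$
Integrals, inner products, and the $L_2$ norm $\|\cdot\|$ refer to Lebesgue measure on $[0,1]^q$.

**Lemma 1.** *For every law in $\mathcal P$, $\beta_j=\int D_j\,G(\mathbf g_j)$. Under $\mathcal H_0$, $D_j=0$. Moreover, $D_j\in\mathcal C^r(C)$ and $G(\mathbf g_j)\in\mathcal C^s(C)$ for a constant $C$ that is uniform over $\mathcal P$.*

The outcome thus determines the direction $G(\mathbf g_j)$ in which imbalance causes bias.

### 2.2 | Testing statistic

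Put $\sigma=s/q$ and $\tau=r/q$. Fix an integer $H\ge\max\{r,q/(2s)\}$. The tests depend on $r$ and $s$ only through $H$.

Keep every $\lceil\log^2N\rceil$th observation. Split these into folds $0,\dots,H+1$ of common size $n\asymp N/\log^2N$, and put $\ell=\log n$.

Let $\Pi_l$ be the orthogonal projection onto functions that are polynomials of degree at most $H$ on each of the $k_l=2^{lq}$ dyadic cubes of level $l$. Put $Q_0=\Pi_0$ and $Q_l=\Pi_l-\Pi_{l-1}$. Let $\bar l$ be the first level with $k_{\bar l}\ge n^H$. If $g=fE[Z\mid M=\cdot]$ for an observable $Z$, and $\mathsf P$ is $\Pi_l$ or $Q_l$, we estimate $\mathsf Pg$ from fold $i$ by
$$\widehat{\mathsf Pg}^{(i)}(x)=\frac1n\sum_{t\in\text{fold }i}Z_t\,\mathsf P(x,M_t),\tag{1}$$
where $\mathsf P(\cdot,\cdot)$ is the kernel of $\mathsf P$.

From fold 0, estimate $p_j$ and $\mu=E[A\mid M=\cdot]$. In case (a), use ratios of the estimates (1) with $\mathsf P=\Pi_l$ and $k_l\asymp\sqrt n$. In case (b), use the given $\hat p_j$ and $\hat\mu=0$. Truncate $\hat p_j$ to $[0,1]$ and $\hat\mu$ to $[-1,1]$. For $j\in\{0,1\}$ and a weight function $w$, define
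$$\xi_{jt}=(\mathbf 1\{B_t=j\}-\hat p_j(M_t))(A_t-\hat\mu(M_t)),\qquad T_j(w)=\frac{\sum_{t\in\text{fold }H+1}\xi_{jt}\,w(M_t)}{\sqrt n\,\|w\|},$$
with $T_j(0)=0$.

The outcome-blind test $\psi_N^{\rm b}$ rejects if $|T_j(w)|>\ell^{H+3}$ for some $j\in\{0,1\}$ and one of the weights
$$w=\frac1n\sum_{t\in\text{fold }1}\xi_{jt}\,Q_l(\cdot,M_t),\qquad 0\le l\le\bar l.\tag{2}$$

**Theorem 1.** *Under Assumptions 2–5, let*
$$\gamma_{\rm b}=\min\left\{\frac12,\ \frac{2(\sigma+\tau)}{1+4\tau}\right\}.$$

*(1) If $\delta_N=o(N^{-\gamma_{\rm b}})$, the infimum of $\mathcal R_N(\psi,\delta_N)$ over outcome-blind tests tends to one.*

*(2) For a sufficiently large constant $C_*$, $\mathcal R_N(\psi^{\rm b}_N,N^{-\gamma_{\rm b}}\log^{C_*}N)\to0$.*

Part (1) covers the statistics $U_N$, $U_N'$, and $V_N$ of Cai et al., with any kernels, bandwidths, or critical values.

### 2.3 | An extension that uses the outcome

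We now add weights that estimate the terms of a Taylor expansion of $G(\mathbf g_j)$. Fix $j\in\{0,1\}$ and write $\mathbf g_j=(g_{[1]},\dots,g_{[6]})$. For a pilot level $L\le\bar l$, let $\hat{\mathbf g}$ be the fold 0 estimate (1) of $\Pi_L\mathbf g_j$. Put
$$h_{a,L}=\Pi_Lg_{[a]}-\hat g_{[a]},\qquad h_{a,l}=Q_lg_{[a]}\quad(L<l\le\bar l).$$
Let $\hat h^{(i)}_{a,l}$ be obtained by replacing $\Pi_Lg_{[a]}$ or $Q_lg_{[a]}$ with its fold $i$ estimate. The new weights are
$$w=Q_{l_0}\Big[(\partial_{a_1}\cdots\partial_{a_m}G)(\hat{\mathbf g})\prod_{i=1}^m\hat h^{(i)}_{a_i,l_i}\Big].\tag{3}$$
The indices range over $0\le m\le H$, $1\le a_i\le6$, $0\le L,l_0\le\bar l$, and $L\le l_i\le\bar l$ for $i\ge1$. We set $w=0$ if the denominator of $G(\hat{\mathbf g})$ is not bounded away from zero.

The test $\psi_N^*$ rejects if $|T_j(w)|>\ell^{H+3}$ for some $j\in\{0,1\}$ and some weight in (2) or (3). Define
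$$\gamma_1=\frac{2(\sigma+\tau)}{1+2\sigma+2\tau},\qquad
\gamma_2=\frac{3\sigma+2\tau+12\sigma\tau}{(1+2\sigma)(1+4\tau)},\qquad
\gamma_3=\frac{2\sigma+2\tau+24\sigma\tau}{(1+4\sigma)(1+4\tau)}.$$

**Theorem 2.** *Under Assumptions 2–5, let*
$$\gamma_*=\min\left\{\tfrac12,\ \gamma_1,\ \max(\gamma_2,\gamma_3)\right\}.$$

*(1) If $\delta_N=o(N^{-\gamma_*})$, the infimum of $\mathcal R_N(\psi,\delta_N)$ over all tests tends to one.*

*(2) For a sufficiently large constant $C_*$, $\mathcal R_N(\psi^*_N,N^{-\gamma_*}\log^{C_*}N)\to0$.*

**Corollary 1.** *For $0<s\le r$:*

*(1) $\gamma_{\rm b}=1/2$ if and only if $s\ge q/4$.*

*(2) $\gamma_*=1/2$ if and only if $r+s\ge q/2$ and $32rs\ge q^2$.*

*(3) $\gamma_*>\gamma_{\rm b}$ if and only if $s<\min(r,q/4)$.*

*Remark 1.* The lower bounds are proved with independent observations, binary potential outcomes, a continuously distributed $A$, and known constant $f$ and $p_j$. The controls in these designs contain no lagged outcomes. Knowing the propensity score therefore does not improve either exponent. Neither exponent depends on $J$. Cai et al. ask about the dimensionality problem for nonbinary policies. Measured by the exponent of the detectable bias, that problem is the same for binary and nonbinary policies.

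## 3 | EXAMPLES

**Example 1** (designs for the lower bounds). Take functions $d,u,v$ on $[0,1]^q$ with $|d|\le1/8$ and $u,v\in[1/4,3/4]$, and put
$$\Gamma(u,v)=\frac{4-(u-v)^2}{2(u+v)}\le4 .$$
Observations are independent, $M$ is uniform, and $B$ is uniform and independent of $M$. Write $A=S|A|$ with $S\in\{\pm1\}$. The magnitude $|A|$ has a fixed smooth density on $[1/2,1]$ and is independent of everything else. Given $M$, generate the remaining variables as follows.

- If $B=1$, let $S$ be uniform. Let $Y(1)\in\{\pm1\}$ have mean $u$ when $S=1$ and mean $-v$ when $S=-1$. Then $Y(1)$ has mean $(u-v)/2$, and the regression of $S$ on $Y(1)$ has slope $1/\Gamma(u,v)$.
- If $B\ne1$, let $Y(1)\in\{\pm1\}$ have mean $(u-v)/2+d\,\Gamma(u,v)$. Draw $S$ given $Y(1)$ from the same conditional law as when $B=1$. Then $S$ has mean $d$.
- For $j\ne1$, set $Y(j)=S$.

Assumption 2(i) holds by construction, and (ii) holds because outcomes are binary. The covariances in (iii) equal $E|A|\,(u+v)/2$ or $E|A|\,(1-d^2)$, so they are at least $1/8$. The functions $g_j^Z$ are affine in $(d,u,v)$, and $g_j^1,g_j^A$ do not involve $u$ or $v$. CI holds if $d=0$. In general,
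$$\beta=-\frac1{J+1}\int d\,\{1+J\,\Gamma(u,v)\}.\tag{4}$$
On $[1/4,3/4]^2$,
$$\partial_u\Gamma=-\frac12-\frac{2(1-v^2)}{(u+v)^2}\le-\frac12,\qquad \partial_u\partial_v\Gamma=\frac{4(1+uv)}{(u+v)^3}\ge1.\tag{5}$$

**Example 2** (conditioning on the propensity score). Let $J=1$ and $q\ge2$. Modify Example 1 so that $p(x)=P(B=1\mid M=x)$ is a logistic function of $x_1$. Take $d=(2x_2-1)/8$, $u=1/2+d$, and $v=1/2$.

The observed law given $M$ is affine in $(d,u,v)$. Integrating out $x_2$ shows that $(p(M),A,B,Y)$ has the same law as when $d=0$. In particular, the null hypothesis $E[B\mid p(M),A]=p(M)$ tested by $V_N$ is true. Yet, by (5),
$$\beta=-E[1-p(M)]\int d\,\Gamma(\tfrac12+d,\tfrac12)>0 .$$
Replacing the controls by the propensity score can thus hide a fixed bias, even with a strong auxiliary variable and infinitely smooth functions.

**Example 3** (the four regimes). Table 1 evaluates the exponents for $q=16$. In the first row, detecting a bias $\delta$ takes about $\delta^{-2}$ observations with the outcome and $\delta^{-8/3}$ without it. In the second row $r+s>q/2$, but the product condition fails.

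**TABLE 1** Minimax exponents for $q=16$. The last two rows use Assumption 5(b).

| $r$ | $s$ | $\gamma_{\rm b}$ | $\gamma_*$ | Regime |
|---|---|---|---|---|
| 8 | 1 | 3/8 | 1/2 | parametric |
| 8 | 1/2 | 17/48 | 23/54 | $\gamma_3$ |
| 4 | 1 | 5/16 | 5/13 | $\gamma_1$ |
| 2 | 1/4 | 3/16 | 41/198 | $\gamma_2$ |

## 4 | CONCLUSION

Under Assumptions 2–5, we have found the exact exponents for detecting confounding bias with and without the outcome. They show how far the auxiliary variable tests of Cai et al. can be improved for this purpose. Our tests are designed to establish these exponents, and their logarithmic factors have not been optimized. If the propensity score is nonparametric and $r<q/2$, the lower bounds remain valid, but we do not claim that they are attained.

## REFERENCES

Angrist, J. D., Jordà, Ò., & Kuersteiner, G. M. (2018). Semiparametric estimates of monetary policy effects: String theory revisited. *Journal of Business & Economic Statistics*, 36, 371–387.

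Bicalho, C., Bouyamourn, A., & Dunning, T. (2022). The power of prognosis: Improving covariate balance tests with outcome information. arXiv:2205.10478.

Breunig, C. (2019). Testing missing at random using instrumental variables. *Journal of Business & Economic Statistics*, 37, 223–234.

Bücker, M. (2026). The price of a weak shadow variable: Inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Cai, Z., Fang, Y., Lin, M., & Tang, S. (2024). Testing conditional independence in casual inference for time series data. *Statistica Neerlandica*, 78, 397–426.

Fang, Y., Tang, S., Cai, Z., & Lin, M. (2020). An alternative test for conditional unconfoundedness using auxiliary variables. *Economics Letters*, 194, 109320.

Gerber, P. R., Jiang, T., Polyanskiy, Y., & Sun, R. (2023). Kernel-based tests for likelihood-free hypothesis testing. arXiv:2308.09043.

Ingster, Y. I., & Suslina, I. A. (2003). *Nonparametric goodness-of-fit testing under Gaussian models*. Springer.

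Kerkyacharian, G., & Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*, 24, 485–507.

Lundborg, A. R., Kim, I., Shah, R. D., & Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. *Annals of Statistics*, 52, 2851–2878.

Robins, J., Li, L., Tchetgen, E., & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L., & van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 1305–1321.

Scheidegger, C., Hörrmann, J., & Bühlmann, P. (2022). The weighted generalised covariance measure. *Journal of Machine Learning Research*, 23(273), 1–68.

Tang, R., & Yang, Y. (2023). Minimax nonparametric two-sample test under adversarial losses. *Proceedings of Machine Learning Research*, 206, 6132–6165.

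## APPENDIX. MATHEMATICAL PROOFS

Constants $C$ may change from line to line. They do not depend on $N$ or on the law in $\mathcal P$. Throughout,
$$x_*=\frac{2}{1+4\tau},\qquad\text{so that}\qquad \tau x_*=\frac12-\frac{x_*}4 .$$

### A.1 Proof of Lemma 1

Assumption 2(i)–(ii) gives $E[A\mid B,Y(j),M]=\alpha_j+\rho_jY(j)$. Hence
$$D_j=fp_j\rho_j\,\{E[Y(j)\mid B=j,M]-E[Y(j)\mid M]\},$$
which vanishes under CI. It also gives
$$\mathrm{Cov}(A,Y\mid B=j,M)=\rho_j\,\mathrm{Var}(Y\mid B=j,M).$$
Thus $\rho_j\ne0$ and $1/(p_j\rho_j)=G(\mathbf g_j)$. Since $\beta_j$ is the expectation of the expression in braces, $\beta_j=\int D_jG(\mathbf g_j)$.

Next, $f=\sum_ig_i^1$ and $D_j=g_j^A-g_j^1\sum_ig_i^A/f$. The denominator of $G(\mathbf g_j)$ equals $(fp_j)^3\mathrm{Cov}(A,Y\mid B=j,M)$, whose absolute value is at least $c_0^7$. Products, and reciprocals of functions bounded away from zero, preserve bounded Hölder norms. This proves the smoothness claims. ∎

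### A.2 Proof of the lower bounds in Theorems 1 and 2

We use Example 1. Let $\gamma$ be the claimed exponent. For each small $c>0$, we construct a prior on $\mathcal H_0$ and a prior on $\mathcal P$ with two properties:

- the resulting mixtures of the data available to the test are within total variation $Cc$, with $C$ independent of $c$;
- under the second prior, $|\beta|\ge c'N^{-\gamma}$ with probability tending to one, for some $c'>0$.

Every test under consideration then has risk at least $1-Cc-o(1)$ when $\delta_N=o(N^{-\gamma})$. Letting $c\downarrow0$ proves the claim.

If $\gamma=1/2$, compare $d=0$ with $d=c/\sqrt N$, taking $u=v=1/2$. The Kullback–Leibler divergence is at most $Cc^2$, and (4) gives $|\beta|\ge c/\sqrt N$. From now on, assume $\gamma<1/2$.

**Step 1: three independent channels.** Replace $N$ by a Poisson sample size with mean $2N$. A test can be applied to the first $N$ observations, except on an event whose probability is $o(1)$ and does not depend on the law. It therefore suffices to bound distances in the Poisson experiment.

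The data split into three independent marked Poisson processes, which we call channels:

- channel 0 consists of points with $B\ne1$, and its mark $S$ has mean $d(M)$;
- channel 1 consists of points with $B=1,S=1$, and its mark $Y$ has mean $u(M)$;
- channel 2 consists of points with $B=1,S=-1$, and its mark $-Y$ has mean $v(M)$.

The location intensities are known constants, at most $2N$. The remaining data are independent noise. An outcome-blind test does not see the marks of channels 1 and 2.

Fix a smooth $\phi$ with values in $[0,1]$, supported in the interior of the unit cube and equal to one on a set of measure at least $3/4$. For $k$ a power of $2^q$, let $\phi_k$ consist of a rescaled copy of $\phi$ on each of the $k$ dyadic cubes. Multiplying $k^{-a/q}\phi_k$ by an arbitrary sign on each cube gives a function with bounded Hölder norm of order $a$. All priors below are therefore supported in $\mathcal P$ when $c$ is small.

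Consider one channel on one of $k$ cubes. Perturb its mark mean by $\pm\epsilon\phi_k$ around $0$ in channel 0, or around $1/2$ in the other channels. Let $P_\pm$ be the two laws and $\bar P$ their average, and write $dP_\pm=(1\pm z)\,d\bar P$. Then $|z|\le1$, $\int z\,d\bar P=0$, and
$$I:=\int z^2d\bar P\le\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2\le \mathrm{KL}(P_+\|P_-)\le CN\epsilon^2/k.\tag{A1}$$

In channel 0, let $P_0$ be the law with $d=0$. The likelihood ratios $L_\pm=dP_\pm/dP_0=\prod_i(1\pm\epsilon\phi_k(M_i)S_i)$ satisfy $E_0L_\pm^2=e^{\kappa}$ and $E_0L_+L_-=e^{-\kappa}$, where $0\le\kappa\le2N\epsilon^2/k$. Hence, over all $k$ cubes,
$$1+\chi^2(\bar P^{\otimes k}\|P_0^{\otimes k})=(\cosh\kappa)^k\le\exp(2N^2\epsilon^4/k).\tag{A2}$$
This is at most $\exp(Cc^4)$ if $\epsilon=ck^{-\tau}$ and $k\gtrsim N^{x_*}$.

**Step 2: the exponents $\gamma_{\rm b}$ and $\gamma_1$.** Let $\lambda$ assign independent uniform signs to $k\gtrsim N^{x_*}$ cubes. The alternative prior is
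$$d=\epsilon_0\lambda\phi_k,\qquad u=\tfrac12+\epsilon_1\lambda\phi_k,\qquad v=\tfrac12,$$
with $\epsilon_0=ck^{-\tau}$ and $\epsilon_1=ck^{-\sigma}$. The null prior has the same $u,v$ and $d=0$.

By (4), (5), and the mean value theorem, $E\beta\ge\epsilon_0\epsilon_1/8$. The cubes contribute independently, so $\mathrm{Var}(\beta)\le C\epsilon_0^2/k=o(1/N)$. Thus $|\beta|\ge\epsilon_0\epsilon_1/16$ with probability tending to one, provided $k^{-\sigma-\tau}\gtrsim N^{-1/2}$.

For outcome-blind tests, take $k\asymp N^{x_*}$. Then (A2) bounds the distance between the mixtures, and $k^{-\sigma-\tau}\asymp N^{-\gamma_{\rm b}}$. This proves Theorem 1(1).

For general tests with $\gamma_*=\gamma_1$, take $k\asymp N^{2/(1+2\sigma+2\tau)}$. This is $\gtrsim N^{x_*}$ because $\sigma\le\tau$. Let $\mathbb Q$ be the mixture in which channels 0 and 1 have independent signs. On each cube, the alternative mixture has density $1+z_0z_1$ with respect to $\mathbb Q$, where subscripts indicate channels. By (A1), its full density has second moment
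$$(1+I_0I_1)^k\le\exp(Cc^4N^2k^{-1-2\sigma-2\tau})\le \exp(Cc^4).$$
By (A2), $\mathbb Q$ is within $Cc^2$ of the null mixture. Since $k^{-\sigma-\tau}\asymp N^{-\gamma_1}$, this case is proved.

**Step 3: a prior on two scales.** It remains to treat $\gamma_*=\max(\gamma_2,\gamma_3)<1/2$. Let $y_*$ be the unique solution of
$$\tau x_*+\sigma\max(x_*,y)+\sigma y=(3-x_*-y)/2.\tag{A3}$$
The left side is the maximum of two increasing lines. They meet the decreasing right side at heights
$$\frac{\tau x_*+3\sigma}{1+2\sigma}=\gamma_2\qquad\text{and}\qquad\frac{(\tau-2\sigma)x_*+6\sigma}{1+4\sigma}=\gamma_3 .$$
The common value in (A3) is therefore $\gamma_*$.

We also have $y_*\ge y_0:=1/(1+2\sigma)$. Indeed, at $y_0$ the left side of (A3) is at most the right side exactly when $2\sigma\max(x_*,y_0)\le1-x_*/2$. If $x_*\ge y_0$, this follows from $\sigma\le\tau$. If $x_*<y_0$, it follows from $2\sigma y_0=1-y_0$.

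Take powers of $2^q$ with $k\asymp N^{x_*}$ and $K\asymp N^{y_*}$. Put $\bar k=\max(k,K)$ and $\underline k=\min(k,K)$. Let $\lambda$ and $\omega$ assign mutually independent uniform signs to the $k$ cubes and the $K$ cubes. The alternative prior is
$$d=\epsilon_0\lambda\phi_k,\qquad u=\tfrac12+\epsilon_1\lambda\omega\phi_{\bar k},\qquad v=\tfrac12+\epsilon_2\omega\phi_K,$$
with $\epsilon_0=ck^{-\tau}$, $\epsilon_1=c\bar k^{-\sigma}$, and $\epsilon_2=cK^{-\sigma}$. Thus $\epsilon_0\epsilon_1\epsilon_2\asymp c^3N^{-\gamma_*}$.

By (A1), $I_i\le Cc^2\iota_i$, where
$$\iota_0=Nk^{-1-2\tau},\qquad \iota_1=N\bar k^{-1-2\sigma},\qquad \iota_2=NK^{-1-2\sigma}.$$
The definition of $x_*$, the inequality $y_*\ge y_0$, and (A3) give, respectively,
$$\iota_0\asymp k^{-1/2},\qquad \iota_2\le C,\qquad \bar k\,\iota_0\iota_1\iota_2\asymp1.\tag{A4}$$

**Step 4: the bias under this prior.** At each point, $\lambda'=\lambda\omega$ and $\omega$ are independent uniform signs, and $\lambda=\lambda'\omega$. For $a,b\in[0,1/4]$, (5) gives
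$$E\big[\lambda'\omega\,\Gamma(\tfrac12+a\lambda',\tfrac12+b\omega)\big]=\frac14\int_{1/2-a}^{1/2+a}\int_{1/2-b}^{1/2+b}\partial_u\partial_v\Gamma\,dv\,du\ge ab .$$
Since $\bar k\in\{k,K\}$, we have $\int\phi_k\phi_{\bar k}\phi_K\ge1/2$. Hence (4) yields $-E\beta\ge\epsilon_0\epsilon_1\epsilon_2/4$.

Changing one sign of $\lambda$ changes $\beta$ by at most $C\epsilon_0/k$. Changing one sign of $\omega$ changes it by at most $C\epsilon_0\epsilon_2/K$, because $\epsilon_1\le\epsilon_2$. The Efron–Stein inequality bounds the variance by the sum of the squared changes, so
$$\mathrm{Var}(\beta)\le C\epsilon_0^2\left(\frac1k+\frac{\epsilon_2^2}K\right)\le\frac{C(\iota_0+\epsilon_0^2\iota_2)}N=o(1/N).$$
As $\gamma_*<1/2$, we get $|\beta|\ge\epsilon_0\epsilon_1\epsilon_2/8$ with probability tending to one.

**Step 5: distance from the null.** Let $\mathbb Q$ be the mixture in which each channel has its own independent signs on its own partition. Replacing $d$ by zero in $\mathbb Q$ gives a mixture of null laws. By (A2), that mixture is within $Cc^2$ of $\mathbb Q$. We now compare the alternative mixture with $\mathbb Q$.

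Put $(a,b)=(0,2)$ if $k\le K$, and $(a,b)=(2,0)$ otherwise. Channel $a$ uses the $\underline k$ coarse cubes. Channels $b$ and 1 use the fine cubes, of which there are $R=\bar k/\underline k$ in each coarse cube. Both mixtures factor over coarse cubes.

Fix a coarse cube, and let $\varepsilon$ be its sign in channel $a$. On each of its fine cubes, the signs of channels $b$ and 1 have product $\varepsilon$. Averaging over the fine signs shows that the density with respect to $\mathbb Q$ is
$$E_\varepsilon\Big[(1+\varepsilon z_a)\prod_{i=1}^R(1+\varepsilon z_{b,i}z_{1,i})\Big].$$
The $z$'s are independent and centered under $\mathbb Q$. With $\eta=RI_bI_1$, the second moment of this density is therefore
$$E_\varepsilon\big[(1+\varepsilon I_a)(1+\varepsilon I_bI_1)^R\big]\le\cosh\eta+I_a\sinh\eta .\tag{A5}$$

By (A4), $\underline k\,\eta I_a=\bar kI_0I_1I_2\le Cc^6$. We also have $\underline k\,\eta^2\le Cc^8$. If $k\le K$, this holds because
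$$\eta\le Cc^4(K/k)\iota_1\iota_2\le Cc^4/(k\iota_0)\le Cc^4k^{-1/2}.$$
If $K<k$, it holds because
$$K\eta^2\le Cc^8(k/K)\iota_1^2=Cc^8N^2k^{-1-4\sigma}/K\le Cc^8\iota_2^2\le Cc^8 .$$
In particular, $\eta\le1$ for small $c$. Multiplying (A5) over coarse cubes gives
$$1+\chi^2\le\exp\{C\underline k(\eta^2+\eta I_a)\}\le\exp(Cc^6).$$
The alternative and null mixtures are thus within $Cc$. This proves Theorem 2(1). ∎

### A.3 Two lemmas for the upper bounds

The first lemma shows that each term of the expansion is either small or accurately estimable.

**Lemma 2.** *Let $m\ge0$, let $x,y_1,\dots,y_m\ge0$, and put $y=\sum_iy_i$. Define*
$$\mathsf S=\max\left(\tau x,\ \tfrac12-\tfrac x4\right)+\sigma y,\qquad 2\mathsf V=m+1-x-y+\max(x,y_1,\dots,y_m).$$
*Then $\max(\mathsf S,\mathsf V)\ge\gamma_*$.*

*Proof.* If $m=0$, then $\mathsf V=1/2$. Let $m\ge1$. Raising $x$ to $x_*$ when $x<x_*$ increases neither $\mathsf S$ nor $\mathsf V$. So we may assume $x\ge x_*$ and $\mathsf S=\tau x+\sigma y$. Put $\gamma=\max(\mathsf S,\mathsf V)$. Since $\max(x,y_1,\dots,y_m)$ is at least $x$ and at least $y/m$,
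$$m+1-2\mathsf V\le y,\qquad m+1-2\mathsf V\le x+(1-1/m)y.\tag{A6}$$

Suppose first that $(m-1)\tau\le m\sigma$. Average the inequalities (A6), with weight $m\tau/(\tau+m\sigma)\le1$ on the second. This gives $m+1-2\mathsf V\le m\mathsf S/(\tau+m\sigma)$. Therefore
$$\frac1\gamma\le\frac2{m+1}+\frac{m}{(m+1)(\tau+m\sigma)}\le1+\frac1{2(\sigma+\tau)}=\frac1{\gamma_1}.$$
The comparison of the second summands is equivalent to $(m-1)\tau\le m(m-1)\sigma$. This is trivial for $m=1$ and follows from the case assumption for $m\ge2$.

Suppose now that $(m-1)\tau>m\sigma$, so $m\ge2$. The first inequality in (A6) gives $\mathsf S+2\sigma\mathsf V\ge\tau x_*+3\sigma$, and hence $\gamma\ge\gamma_2$. The second gives
$$(m-1)\mathsf S+2m\sigma\mathsf V\ge\{(m-1)\tau-m\sigma\}x_*+m(m+1)\sigma .$$
Using $2\tau x_*=1-x_*/2$, we obtain
$$\gamma\ge\tau x_*+\sigma\,\frac{m-x_*/2}{1+2\sigma-1/m}.$$
At $m=2$, the right side equals $\gamma_3$. Passing from $2$ to $m$ multiplies the numerator by at least $m/2$, and the denominator by at most $2(1-1/m)\le m/2$. Hence $\gamma\ge\gamma_3$ as well. ∎

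Say that a centered random function $\zeta$ has *order $k$* if, for every $\varphi\in L_2$,
$$E\langle\zeta,\varphi\rangle^2\le C\|\varphi\|^2/n\qquad\text{and}\qquad\sup_xE\zeta(x)^2\le Ck/n.\tag{A7}$$

**Lemma 3.** *Let $m\le H$, and let $\zeta_0,\dots,\zeta_m$ be independent, with orders $\kappa_0,\dots,\kappa_m$. Let $W,h_0,\dots,h_m$ be fixed functions with $\|W\|_\infty\le C$, $\|h_0\|\le b_0$, and $\|h_i\|_\infty\le b_i$ for $i\ge1$. Then*
$$\mathrm{Var}\Big(\int W\prod_{i=0}^m(h_i+\zeta_i)\Big)\le C\sum_{\emptyset\ne\mathcal I\subseteq\{0,\dots,m\}}v_{\mathcal I},\qquad v_{\mathcal I}=\frac1{\max_{i\in\mathcal I}\kappa_i}\prod_{i\in\mathcal I}\frac{\kappa_i}n\prod_{i\notin\mathcal I}b_i^2 .$$

*Proof.* Expand the product into the terms $\int W\prod_{i\in\mathcal I}\zeta_i\prod_{i\notin\mathcal I}h_i$. Those with $\mathcal I\ne\emptyset$ are centered and mutually uncorrelated. In each, choose an index in $\mathcal I$ with the largest $\kappa_i$. Apply the first bound in (A7) to that factor, conditionally on the others. Then use independence and the second bound in (A7) for the remaining random factors. ∎

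### A.4 Proof of the upper bounds in Theorems 1 and 2

Write $a\lessapprox b$ if $a\le\ell^Cb$ for all large $n$, with $C$ independent of $C_*$. "With high probability" means with probability tending to one, uniformly over the laws considered.

**Step 1: preliminaries.** Applying the definition of absolute regularity successively shows that the retained observations are within total variation $NC_0e^{-c_0\log^2N}=o(1)$ of an independent sample. We treat them as independent.

The kernel $\Pi_l(x,x')$ is bounded by $Ck_l$ and vanishes unless $x$ and $x'$ share a cube of level $l$. Local Taylor approximation therefore gives, for $g\in\mathcal C^a(C)$ with $a\le H$,
$$\|g-\Pi_lg\|_\infty+\|Q_lg\|_\infty\le Ck_l^{-a/q}.\tag{A8}$$
Since $f$ is bounded and $\mathsf P$ is an orthogonal projection, the error of (1) has order $k_l$ for bounded $Z$. If $k_l\asymp n^a$ for a fixed $a<1$, then Bernstein's inequality and a union bound over the $O(k_l)$ polynomial coefficients show that this error is at most $C\sqrt{k_l\ell/n}$ in sup norm, with high probability.

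Given fold 0,
$$fE[\xi_j\mid M=\cdot]=D_j+e_j,\qquad e_j=f(p_j-\hat p_j)(\mu-\hat\mu).$$
In case (a), both estimation errors are at most $Cn^{-1/4}\sqrt\ell$ with high probability. So in either case of Assumption 5, $\|e_j\|_\infty\le\ell^2/\sqrt n$ with high probability. We condition on a realization of fold 0 in this event.

**Step 2: size and a criterion for power.** Given folds $0,\dots,H$, and for $w\ne0$, the statistic $T_j(w)$ has variance at most $C$. Its mean is within $\ell^2$ of $\sqrt n\langle D_j,w\rangle/\|w\|$.

There are $O(\ell^{H+2})$ weights, and $D_j=0$ under $\mathcal H_0$. By Chebyshev's inequality and a union bound, both tests have size tending to zero. For power, it suffices to find one weight for which, with high probability,
$$|\langle D_j,w\rangle|>2\ell^{H+3}\|w\|/\sqrt n.\tag{A9}$$

Let $\delta_N$ be the separation in the theorem under consideration. Under $\mathcal H_1(\delta_N)$, fix $j\in\{0,1\}$ with $|\beta_j|\ge\delta_N/2$. Write $D=D_j$ and $\mathbf g=\mathbf g_j$.

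**Step 3: large imbalance.** Suppose that $b:=\|Q_lD\|\ge\ell^{H+4}k_l^{1/4}/\sqrt n$ for some $l\le\bar l$. The weight (2) is $w=Q_lD+Q_le_j+\zeta$, where $\zeta$ has order $k_l$ and lies in the range of $Q_l$. With high probability,
$$|\langle Q_lD,\zeta\rangle|\le\ell b/\sqrt n,\qquad\|\zeta\|\le\ell\sqrt{k_l/n}.$$
Then $\langle D,w\rangle\ge b^2/2$ and $\|w\|\le2b+\ell\sqrt{k_l/n}$. Hence
$$\frac{\|w\|}{\sqrt n\,\langle D,w\rangle}\le4\ell^{-H-4}+2\ell^{-2H-7},$$
which gives (A9) for both tests. By (A8), we may therefore assume from now on that
$$\|Q_lD\|\le\ell^{H+4}\min\big(k_l^{-\tau},\,k_l^{1/4}n^{-1/2}\big)\qquad\text{for all }l\le\bar l.\tag{A10}$$

**Step 4: Theorem 1(2).** Since $H\tau\ge H\sigma\ge1/2$, we have $\|D-\Pi_{\bar l}D\|\le Cn^{-1/2}$. By Lemma 1, (A8), and (A10),
$$|\beta_j|\le Cn^{-1/2}+\sum_{l\le\bar l}\|Q_lD\|\,\|Q_lG(\mathbf g)\|\lessapprox\sup_{k\ge1}k^{-\sigma}\min(k^{-\tau},k^{1/4}n^{-1/2})=n^{-\gamma_{\rm b}}.$$
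The supremum is attained at $k=1$ or $k=n^{x_*}$. For large $C_*$, this contradicts $|\beta_j|\ge\delta_N/2$. So the case of Step 3 must occur, which proves Theorem 1(2).

**Step 5: finding a large term.** Now let $\delta_N=N^{-\gamma_*}\log^{C_*}N$. Choose $L\le\bar l$ with $k_L\asymp n^{1/(1+2\sigma)}$. By Step 1, with high probability,
$$\|h_{a,l}\|_\infty\le\ell k_l^{-\sigma}\quad(L\le l\le\bar l),\qquad\|\mathbf g-\hat{\mathbf g}\|_\infty\le2\ell k_L^{-\sigma}.$$
Restrict the realization of fold 0 to this event too. Along the segments joining $\hat{\mathbf g}(x)$ to $\mathbf g(x)$, the denominator of $G$ stays away from zero, and the derivatives of $G$ up to order $H+1$ are bounded.

Expand $G(\mathbf g)$ about $\hat{\mathbf g}$ to order $H$. The remainder is $\lessapprox n^{-1/2}$, because $(H+1)\sigma/(1+2\sigma)\ge1/2$. Replacing $D$ by $\sum_{l\le\bar l}Q_lD$, and $g_{[a]}-\hat g_{[a]}$ by $\sum_{l=L}^{\bar l}h_{a,l}$, costs another $O(n^{-1/2})$. Up to these errors, $\beta_j$ is a sum of $O(\ell^{H+1})$ terms $\theta/m!$, where
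$$\theta=\int W\prod_{i=0}^mh_i,\qquad W=(\partial_{a_1}\cdots\partial_{a_m}G)(\hat{\mathbf g}),\quad h_0=Q_{l_0}D,\quad h_i=h_{a_i,l_i}.$$
For large $C_*$, one term satisfies $\delta_N\lessapprox|\theta|$. Its indices depend only on the law and on fold 0. Fix this term, and let $w$ be the corresponding weight (3).

Put $\kappa_i=k_{l_i}$, and write $\kappa_0=n^x$ and $\kappa_i=n^{y_i}$ for $i\ge1$. Let $b_0$ be the right side of (A10) at $l_0$, and let $b_i=\ell\kappa_i^{-\sigma}$ for $i\ge1$. In the notation of Lemma 2,
$$\delta_N\lessapprox|\theta|\le C\prod_{i=0}^mb_i\lessapprox n^{-\mathsf S}.$$
For large $C_*$, this forces $\mathsf S<\gamma_*$. Lemma 2 then gives $\mathsf V\ge\gamma_*$.

**Step 6: detecting that term.** For $i\ge1$, put $\zeta_i=\hat h^{(i)}_{a_i,l_i}-h_i$. As a device for the proof, put $\zeta_0=n^{-1/2}\sum_a\varepsilon_a\varphi_a$, where $(\varphi_a)$ is an orthonormal basis of the range of $Q_{l_0}$ and the $\varepsilon_a$ are new independent uniform signs. The $\zeta_i$ are independent and have orders $\kappa_i$. Moreover,
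$$\int W\prod_{i=0}^m(h_i+\zeta_i)=\langle D,w\rangle+\langle\zeta_0,w\rangle .$$
This variable has mean $\theta$. Given the data, its last term has mean zero and variance $\|w\|^2/n$. Lemma 3 therefore gives
$$E(\langle D,w\rangle-\theta)^2+E\|w\|^2/n\le C\sum_{\mathcal I\ne\emptyset}v_{\mathcal I}.\tag{A11}$$

For large $n$, $v_{\{0\}}\le1/n$. To bound the other terms, note that
$$nb_i^2\lessapprox\min(\kappa_i,k_L)\qquad\text{for every }i.$$
If $\kappa_i\ge k_L$, this follows from $b_i\lessapprox k_L^{-\sigma}$ and $nk_L^{-2\sigma}\asymp k_L$. Otherwise $i=0$, and $nb_0^2\lessapprox\kappa_0^{1/2}$.

Every nonempty $\mathcal I\ne\{0\}$ contains an index with $\kappa_i\ge k_L$. For such $\mathcal I$ and any $i\notin\mathcal I$,
$$\frac{v_{\mathcal I}}{v_{\mathcal I\cup\{i\}}}=\frac{nb_i^2}{\min(\kappa_i,\max_{i'\in\mathcal I}\kappa_{i'})}\lessapprox1 .$$
Adding indices one at a time gives $v_{\mathcal I}\lessapprox v_{\{0,\dots,m\}}=n^{-2\mathsf V}\le n^{-2\gamma_*}$.

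By (A11) and Markov's inequality, with high probability,
$$|\langle D,w\rangle-\theta|+\|w\|/\sqrt n\lessapprox n^{-\gamma_*}.$$
Since $N^{-\gamma_*}\log^{C_*}N\lessapprox|\theta|$, (A9) holds once $C_*$ is large enough. This proves Theorem 2(2). ∎

### A.5 Proof of Corollary 1

Part (1) is immediate. For part (2), direct calculation gives
$$\gamma_1\ge\tfrac12\iff\sigma+\tau\ge\tfrac12,\qquad\gamma_2\ge\tfrac12\iff4\sigma+16\sigma\tau\ge1,\qquad\gamma_3\ge\tfrac12\iff32\sigma\tau\ge1 .$$
If $\sigma+\tau\ge1/2$, then $\tau\ge1/4$, so the second condition implies the third. This proves part (2).

For part (3), put $\gamma_0=2(\sigma+\tau)/(1+4\tau)$. The inequality $\gamma_3>\gamma_0$ is equivalent to $2\tau>\sigma$, so it always holds. Also $\gamma_1\ge\gamma_0$, with equality exactly when $\sigma=\tau$. Finally, $\gamma_0<1/2$ exactly when $\sigma<1/4$. Hence $\gamma_*>\gamma_{\rm b}$ exactly when $\sigma<\min(\tau,1/4)$. ∎
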